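# Barrier-centered level methods for convex MINLP problems and their oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of oracle calls that a level method needs on a nonsmooth convex problem with $d$ continuous variables and $p$ integer variables of range at most $R$. Let $\kappa=\Lambda D/\delta$, where $D$ is the diameter in the continuous variables, $\Lambda$ is a known bound on the continuous part of the subgradients, and $\delta$ is the optimality and feasibility tolerance. With a new stability center, the method stops after
$$O\big(2^p\,[\,d\log(2+\kappa)+\log(1+R)+p\log(1+\min\{p,R\})\,]\big)$$
calls. For the Euclidean norm, a second center replaces $d\log(2+\kappa)$ by $\kappa^2$, which makes the bound independent of $d$. For deterministic methods and $\kappa\ge16$, the first two terms are necessary: in the first bound for the maximum norm, and in the second when $d\ge\kappa^2$. Only oracle calls are counted, not the work of computing the centers.

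**Keywords** Mixed-integer programming · Level bundle method · Oracle complexity · Universal barrier

## 1 Introduction

Models with both discrete and continuous decisions often involve functions that are available only through a costly black box. We study how many evaluations are needed to solve
$$f_{\min}:=\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)\le0,\qquad X=P\cap(\mathbb Z^p\times\mathbb R^d).\tag{1}$$
Here $p\ge1$, $n=p+d$, the functions $f,c:\mathbb R^n\to\mathbb R$ are convex and possibly nonsmooth, and $P$ is a known compact convex set. We assume that (1) is feasible.

The extended cutting-plane method [18] solves (1) through polyhedral models of $f$ and $c$. De Oliveira [8] regularized it along the lines of the level methods of [13], and [12] did the same for outer approximation. Theorem 1 of [8] shows that the resulting *extended level bundle method* terminates for every positive tolerance. Its proof is a compactness argument, and [8, §3] leaves open a bound on the number of iterations in a cycle.

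Quantitative results have come from the centerpoint method of Oertel [16] and Basu and Oertel [3]. In the standard model, recalled in Section 4, it makes $O(2^pd(p+d)\ell)$ calls, where $\ell$ is the logarithm of an accuracy ratio. Basu, Jiang, Kerger and Molinaro [2] proved the lower bound $\Omega(2^pd\ell)$ and expected it to be the true order. They proposed to close the gap through Oertel's conjecture on the depth of mixed-integer centerpoints, which would give $O(2^p(p+d)\ell)$. That conjecture holds for sufficiently wide sets [3,5,7]. Cheng and Kerger [6] recently disproved it in general and asked whether it holds up to a constant factor.

In this work we keep the level framework of [8], simplify its level parameter, and propose two new stability centers. Let $R$ and $\kappa$ be as in the abstract, and put
$$J:=\log(1+R)+p\log(1+\min\{p,R\}).$$
We prove the following.

- For any norm on $\mathbb R^d$, $O(2^p[d\log(2+\kappa)+J])$ calls suffice.
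- For the Euclidean norm, $O(2^p[\kappa^2+J])$ calls suffice.
- In the model of [2], under a mild normalization, the complexity is $O(2^p[d\ell+p\log(1+\min\{p,R\})])$. This matches the lower bound of [2] up to an absolute constant whenever $d\ge p$ or $d\ell\ge p\log(1+p)$.

None of these bounds involves a Lipschitz constant for the integer variables.

We do not use centerpoints. We start from the parity argument of Bell [4] and Scarf [17] for Doignon's theorem [9]: two integer points that agree modulo 2 have an integer midpoint. To exploit it, we take the universal barrier of Nesterov and Nemirovskii [15], in an exponential-integral form as in [10], and integrate only *modulo the integer lattice*. The resulting function has a bounded range of minimum values even on sets that are flat in the integer directions. Its minimum also rises by an absolute constant whenever a parity class is revisited.

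Section 2 gives the algorithm and two tools for its analysis. Section 3 defines the centers and proves the main theorem. Section 4 compares the result with lower bounds, and Section 5 concludes.

## 2 General setting and algorithm

Write $x=(z,y)\in\mathbb R^p\times\mathbb R^d$, and denote the two parts of any other vector $v$ by $v_z$ and $v_y$. Let $\mathbb M=\mathbb Z^p\times\mathbb R^d$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $\mathbb B=\{(0,y):\|y\|\le1\}$. The support function of a set $C$ is $h_C$. All constants in $O(\cdot)$ are absolute.

At $x^k\in X$, an oracle returns $f(x^k)$, $c(x^k)$, $g_{\rm f}^k\in\partial f(x^k)$ and $g_{\rm c}^k\in\partial c(x^k)$. Let $R\ge1$ and $D,\Lambda>0$ satisfy
$$\|z-z'\|_\infty\le R,\qquad\|y-y'\|\le D,\qquad\|g_y\|_*\le\Lambda\tag{2}$$
for all $x,x'\in P$ and every subgradient $g$ that the oracle returns. Such constants exist because $P$ is compact. We assume that $\Lambda$ is known. The cutting-plane models are
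$$\check f_k(x)=\max_{1\le j\le k}\{f(x^j)+\langle g_{\rm f}^j,x-x^j\rangle\},\qquad\check c_k(x)=\max_{1\le j\le k}\{c(x^j)+\langle g_{\rm c}^j,x-x^j\rangle\}.$$
The rule for the stability center is postponed to Section 3.

**Algorithm 1**

*Step 0.* Choose $\delta>0$. Set $\sigma=\delta/(3\Lambda)$, $P_0=P$, $f_{\rm up}=+\infty$ and $k=0$.

*Step 1.* If $\mathbb X^k:=P_k\cap\mathbb M$ is empty, return $x_{\rm best}$ and $f_{\rm low}:=f_{\rm up}-\delta$.

*Step 2.* Choose a stability center $\hat x^k=(\hat z^k,\hat y^k)\in(P_k+\sigma\mathbb B)\cap\mathbb M$.

*Step 3.* Let $x^{k+1}$ minimize $\|y-\hat y^k\|$ over the points of $\mathbb X^k$ with $z=\hat z^k$.

*Step 4.* Call the oracle at $x^{k+1}$. If $c(x^{k+1})\le\delta$ and $f(x^{k+1})<f_{\rm up}$, set $x_{\rm best}=x^{k+1}$ and $f_{\rm up}=f(x^{k+1})$.

*Step 5.* Set $f_{\rm lev}=f_{\rm up}-\delta$ and
$$P_{k+1}=\{x\in P:\check f_{k+1}(x)\le f_{\rm lev},\ \check c_{k+1}(x)\le0\}.$$
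Increase $k$ by one and return to Step 1.

The sets $P_k$ are compact, convex and nested. Step 3 is well defined and gives $x^{k+1}-\hat x^k\in\sigma\mathbb B$.

### 2.1 Tools for the complexity analysis

**Lemma 1** *At each iteration, $x^{k+1}\notin P_{k+1}+2\sigma\mathbb B$, and hence $\hat x^k\notin P_{k+1}+\sigma\mathbb B$. If the algorithm stops, then*
$$f_{\rm low}\le f_{\min}\quad\text{and}\quad\max\{f(x_{\rm best})-f_{\rm low},\,c(x_{\rm best})\}\le\delta.\tag{3}$$

*Proof* Suppose that $x^{k+1}-x\in2\sigma\mathbb B$ for some $x\in P_{k+1}$. Evaluating the two newest cuts at $x$ gives $c(x^{k+1})\le2\delta/3$ and $f(x^{k+1})\le f_{\rm lev}+2\delta/3$. By Step 4, $f_{\rm up}$ is then finite and $f_{\rm up}\le f(x^{k+1})\le f_{\rm up}-\delta/3$, a contradiction.

At termination, a solution $x^*$ of (1) lies outside $P_k$ although $\check c_k(x^*)\le0$. Thus $f_{\min}\ge\check f_k(x^*)>f_{\rm up}-\delta$. So $x_{\rm best}$ is defined and (3) holds. □

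The next lemma is a strict form of the Cauchy–Schwarz inequality.

**Lemma 2** *Let $\nu$ be a measure on $V$, let $t:V\to\mathbb R$ be measurable, and let $0<Z_a,Z_b<\infty$. Suppose that*
$$\int e^t\,d\nu\le Z_a,\qquad\int e^{-t}\,d\nu\le Z_b,\qquad\int_{\{t\in I\}}e^{-t}\,d\nu\le\frac{Z_b}2$$
*for every interval $I=[s,s+\frac14)$. Then $\nu(V)\le e^{-1/300}\sqrt{Z_aZ_b}$.*

*Proof* Subtracting $\frac12\log(Z_a/Z_b)$ from $t$ and dividing $\nu$ by $\sqrt{Z_aZ_b}$, we may assume $Z_a=Z_b=1$. The set $\{-\frac18\le t<\frac18\}$ has measure at most $e^{1/8}/2<0.57$. Outside it, $\cosh t\ge1+\frac1{128}$. Therefore
$$1\ge\int\cosh t\,d\nu\ge\nu(V)+\frac{\nu(V)-0.57}{128},$$
which gives $\nu(V)\le1-\frac1{300}$. □

The last tool turns parity information into an iteration count. It uses two classical results.

- *John* [11]. An origin-symmetric convex body $B\subset\mathbb R^p$ satisfies $E\subset B\subset\sqrt p\,E$ for some origin-centered ellipsoid $E$.
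- *Banaszczyk* [1]. The successive minima of such an ellipsoid and of its polar, with respect to $\mathbb Z^p$, satisfy $\lambda_i(E)\,\lambda_{p+1-i}(E^\circ)\le p$ for $1\le i\le p$.

For a compact convex set $B=-B\subset\mathbb R^p$, define
$$\Omega(B):=\inf\Big\{\sum_{l=1}^p\log(1+h_B(\xi_l)):\ \xi_1,\dots,\xi_p\in\mathbb Z^p\text{ linearly independent}\Big\}.$$

**Lemma 3** *Let $A\ge0$ and $M\ge1$. For $0\le k<N$, let $\hat z^k\in\mathbb Z^p$, $\Delta_k\in\mathbb R$, and let $B_k=-B_k\subset[-R,R]^p$ be nonempty, compact and convex. Assume that*

*(i) $0\le\Delta_k\le A+\Omega(B_k)$ for all $k$;*

*(ii) $\Delta_j\le\Delta_i-\frac1{300}$ whenever $i<j$ and $\hat z^i+e\equiv\hat z^j+e'\pmod2$ for some integer vectors $e\in B_i/M$ and $e'\in B_j/M$.*

*Then*
$$N\le2^{p+1}\Big(1+300A+300\min\big\{p\log(1+R),\ \log(1+R)+p\log(1+p^3M)\big\}\Big).$$

*Proof* The unit vectors give $\Omega(B_k)\le p\log(1+R)$. By (i) and by (ii) with $e=e'=0$, each of the $2^p$ parity classes occurs at most $1+300(A+p\log(1+R))$ times among the $\hat z^k$. This proves the first bound.

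For the second, let $L_k$ be the linear span of $\mathbb Z^p\cap B_k/(pM)$, and let $r=r_k$ be its dimension. The lattice $\Gamma=L_k\cap\mathbb Z^p$ has rank $r$ and satisfies $\Gamma\cap2\mathbb Z^p=2\Gamma$. So the set $\Pi_k$ of parity classes met by $\hat z^k+\Gamma$ has $2^r$ elements.

Choose independent integer vectors $e_1,\dots,e_r\in B_k/(pM)$. Subtracting even multiples of them moves any vector of $\Gamma$ into $\sum_l[-1,1]e_l\subset B_k/M$. Hence (ii) applies whenever $i<j$ and $\Pi_i\cap\Pi_j\ne\emptyset$.

We claim that
$$\Omega(B_k)\le r\log(1+R)+p\log(1+p^3M).\tag{4}$$
This is clear if $r=p$. Otherwise, add to $B_k/(pM)$ a ball so small that no integer point is gained, and let $E$ be the John ellipsoid of the resulting body. Then $\lambda_{r+1}(E)\ge1$. So there are $p-r$ independent integer vectors $\xi$ with $h_E(\xi)\le p$, and these satisfy $h_{B_k}(\xi)\le pM\cdot\sqrt p\cdot p\le p^3M$. Completing them with $r$ unit vectors proves (4).

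Let $N_r$ be the number of indices with $r_k=r$. Counting the pairs $(k,\pi)$ with $r_k=r$ and $\pi\in\Pi_k$ gives
$$2^rN_r\le2^p\Big(1+300\big[A+r\log(1+R)+p\log(1+p^3M)\big]\Big).$$
Divide by $2^r$ and sum, using $\sum_{r\ge0}2^{-r}=\sum_{r\ge0}r2^{-r}=2$. □

## 3 Obtaining stability centers: two barrier variants

Let $\mathbb L=\mathbb Z^p\times\{0\}$. Call a Borel set $V\subset\mathbb R^n$ a *packing set* if no two of its points differ by a nonzero element of $\mathbb L$. Integrality enters the analysis of both barriers through the following observation.

**Remark 1** Let $v\in\mathbb M$ and $\langle w,v\rangle=1$. Let $W$ be a packing set on which $\langle u,v\rangle\in[s,s+\frac14)$. Then the four sets $W+jw/4$, $j=0,\dots,3$, are disjoint, and their union is a packing set. Indeed, if two points of the union differ by $\xi\in\mathbb L$, then $\langle\xi,v\rangle$ is an integer of absolute value less than one. It is therefore zero, so both points lie in the same translate and $\xi=0$. □

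### 3.1 A center for arbitrary norms

For a compact convex set $C\ni0$, define
$$Z(C):=\sup_{V\text{ packing}}\int_Ve^{-h_C(u)}\,du\ \in(0,\infty].$$
This quantity does not increase when $C$ grows. If the integral were taken over all of $\mathbb R^n$, then $x\mapsto\log Z(K-x)$ would be the universal barrier of $K$, up to an additive constant. We write $Z_0$ for the same functional on subsets of $\mathbb R^p$, that is, for the case $d=0$.

**Rule A.** With $K_k=P_k+\sigma\mathbb B$, let $\hat x^k$ minimize $Z(K_k-x)$ over $x\in K_k\cap\mathbb M$.

A minimizer exists, since the objective is lower semicontinuous by Fatou's lemma.

Let $\mathcal F=[0,1)^p\times\mathbb R^d$ and $\chi_C(u)=\sup_{\xi\in\mathbb L}e^{-h_C(u+\xi)}$. In the next lemma, part (b) adapts the usual volume comparison for star-shaped Voronoi cells, and part (c) adapts the proof of Ruzsa's triangle inequality.

**Lemma 4** *Let $C\ni0$ be compact and convex. Then:*

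*(a) $Z(C)=\int_{\mathcal F}\chi_C$;*

*(b) $Z(tC)\le t^{-n}Z(C)$ for $0<t\le1$;*

*(c) $Z(C\cap-C)\le2^nZ(C)$;*

*(d) $Z_0(B)\ge e^{-\Omega(B)}$ for every nonempty compact convex $B=-B\subset\mathbb R^p$.*

*Proof* Write $h=h_C$ and $\chi=\chi_C$.

(a), (b). By monotone convergence, after adding a ball of vanishing radius to $C$, we may assume $0\in\operatorname{int}C$. Since $\chi$ is $\mathbb L$-periodic and $e^{-h}\le\chi$, we have $Z(C)\le\int_{\mathcal F}\chi$. Let $V$ contain, from each coset of $\mathbb L$, the lexicographically first minimizer of $h$. This packing set attains equality, both for $C$ and for every $tC$. This proves (a).

For $0<t\le1$, sublinearity gives $h(u+\xi)\le h(tu+\xi)+(1-t)h(u)$, that is,
$$h(tu+\xi)-h(tu)\ge h(u+\xi)-h(u).$$
Hence $tV\subset V$, and $Z(tC)=\int_Ve^{-th}=t^{-n}\int_{tV}e^{-h}\le t^{-n}Z(C)$.

(c). Assume $Z(C)<\infty$ and put $S=C\cap-C$. Then $h_S(u)=\inf\{h(u')+h(u''):u'-u''=u\}$. Subadditivity gives $\chi(u'+s)\ge e^{-h(u')}\chi(s)$. If $u'-u''\in u+\mathbb L$, periodicity therefore yields
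$$\int_{\mathcal F}\chi(u+s)\chi(s)\,ds=\int_{\mathcal F}\chi(u'+s)\chi(u''+s)\,ds\ge e^{-h(u')-h(u'')}Z(2C),$$
where we used $\chi^2=\chi_{2C}$. Take the supremum over such $u',u''$ and integrate over $u\in\mathcal F$. This gives $Z(C)^2\ge Z(S)Z(2C)$, and $Z(2C)\ge2^{-n}Z(C)$ by (b).

(d). For independent $\xi_1,\dots,\xi_p\in\mathbb Z^p$, the map $t\mapsto\sum_lt_l\xi_l$ induces a surjective homomorphism of $\mathbb R^p/\mathbb Z^p$, which preserves Haar measure. By (a),
$$Z_0(B)=\int_{[-\frac12,\frac12]^p}\chi_B\Big(\sum_lt_l\xi_l\Big)dt\ \ge\ \prod_l\int_{-1/2}^{1/2}e^{-|t|h_B(\xi_l)}dt\ \ge\ \prod_l\frac1{1+h_B(\xi_l)}.\qquad\square$$

The following midpoint inequality is the key step.

**Lemma 5** *Let $K'\subset K$ be compact convex sets, $a\in K\setminus K'$ and $b\in K'$. Suppose that $v=(a-b)/2\in\mathbb M$, and let $m=(a+b)/2$. Then*
$$\log Z(K-m)\le\tfrac12\log Z(K-a)+\tfrac12\log Z(K'-b)-\tfrac1{300}.$$

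*Proof* We may assume that $Z_a=Z(K-a)$ and $Z_b=Z(K'-b)$ are finite. Choose $w$ with $\langle w,x\rangle<\langle w,a\rangle$ for all $x\in K'$. Then $\langle w,v\rangle>0$, and after scaling,
$$\langle w,v\rangle=1,\qquad h_{K'-b}(w)\le2.$$

Fix a packing set $V$. On it put $d\nu=e^{-h_{K-m}(u)}du$ and $t(u)=\langle u,v\rangle$. Then $e^td\nu=e^{-h_{K-a}}du$ and $e^{-t}d\nu=e^{-h_{K-b}}du\le e^{-h_{K'-b}}du$. So the first two hypotheses of Lemma 2 hold.

For the third, let $W=\{u\in V:t(u)\in I\}$. Remark 1 and subadditivity give
$$Z_b\ge\sum_{j=0}^3\int_We^{-h_{K'-b}(u+jw/4)}du\ge\Big(\sum_{j=0}^3e^{-j/2}\Big)\int_We^{-t}d\nu.$$
The sum in parentheses exceeds $2.19$. Apply Lemma 2 and take the supremum over $V$. □

**Proposition 1** *Let $\sigma>0$, and let $P\supset P_0\supset\dots\supset P_{N-1}$ be compact convex sets that meet $\mathbb M$. Let $\hat x^k$ be given by Rule A, and suppose that $\hat x^k\notin K_{k+1}$ for $k<N-1$. Then $N=O(2^p[d\log(2+D/\sigma)+J])$.*

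*Proof* Put $C_k=K_k-\hat x^k$, $S_k=C_k\cap-C_k$ and $\psi_k=\log Z(C_k)$. Let $B_k\subset[-R,R]^p$ be the projection of $S_k$ onto $\mathbb R^p$. Let $\omega=\int_{\mathbb R^d}e^{-\|\eta\|_*}d\eta$, with $\omega=1$ if $d=0$. We apply Lemma 3 with
$$\Delta_k=\log(\omega\sigma^{-d})-\psi_k,\qquad A=d\log(2+D/\sigma)+n\log2,\qquad M=600n+1.$$

*Condition (i).* For $x\in P_k\cap\mathbb M$ we have $K_k-x\supset\sigma\mathbb B$, so $Z(K_k-x)\le\omega\sigma^{-d}$. Thus $\Delta_k\ge0$. On the other hand, $h_{S_k}(\theta,\eta)\le h_{B_k}(\theta)+(D+2\sigma)\|\eta\|_*$. Lemma 4 then gives
$$2^nZ(C_k)\ge Z(S_k)\ge e^{-\Omega(B_k)}\,\omega\,(D+2\sigma)^{-d},$$
which is $\Delta_k\le A+\Omega(B_k)$.

*Condition (ii).* An integer vector $e\in B_k/M$ is the projection of some $\bar e\in S_k/M$. We have $(1-1/M)C_k\pm\bar e\subset C_k$. Hence both points $x=\hat x^k\pm\bar e$ belong to $K_k\cap\mathbb M$, and Lemma 4(b) gives
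$$\log Z(K_k-x)\le\psi_k+n\log\frac M{M-1}\le\psi_k+\frac1{600}.$$

Let $i<j$, $e$ and $e'$ be as in (ii). Since $K_j$ is convex and does not contain $\hat x^i$, one of the points $\hat x^i\pm\bar e$ lies outside $K_j$. Call it $a$, and let $b=\hat x^j+\bar e'$. The integer parts of $a$ and $b$ agree modulo 2, so $(a-b)/2\in\mathbb M$ and $(a+b)/2\in K_i\cap\mathbb M$. The minimality of $\hat x^i$ and Lemma 5 give
$$\psi_i\le\tfrac12(\psi_i+\psi_j)+\tfrac1{600}-\tfrac1{300},\tag{5}$$
that is, $\psi_j\ge\psi_i+\frac1{300}$.

We now use the first bound of Lemma 3 if $R\le p$, and the second otherwise. In the second case, the inequality
$$p\log t\le p\log p+t\qquad(t>0),\tag{6}$$
applied with $t=n$, shows that $p\log(1+p^3M)=O(p\log(1+p)+d)$. Since $p=O(J)$, the result follows. □

### 3.2 A Euclidean center with a bound independent of $d$

In this subsection $\|\cdot\|$ is Euclidean. We translate and rescale $y$ so that $\sigma=5$ and some point of $P$ has $y=0$. This leaves $\kappa=\Lambda D/\delta$ unchanged, and it gives $\|y\|\le D=15\kappa$ on $P$.

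The dependence on $d$ in Proposition 1 comes from integrating over the continuous dual variables. We now maximize over them instead, and add a quadratic stabilization. For a compact convex set $Q$ and $x\in Q$, define
$$q_Q(\theta,\eta;x)=\min_{x'\in Q}\Big\{\langle\theta,z-z'\rangle+\langle\eta,y-y'\rangle+\tfrac12\|y'\|^2\Big\},$$
$$F_Q(V,\eta;x)=\log\int_Ve^{q_Q(\theta,\eta;x)}d\theta,\qquad\Phi_Q(x)=\sup_{V,\eta}F_Q(V,\eta;x).$$
Here $\eta\in\mathbb R^d$, and $V$ ranges over the packing sets of positive measure in $\mathbb R^p$. These functions do not decrease when $Q$ shrinks, and $\Phi_Q$ is lower semicontinuous.

**Rule B.** Let $\hat x^k$ minimize $\Phi_{P_k}$ over $P_k\cap\mathbb M$.

With this rule, Step 3 gives $x^{k+1}=\hat x^k$.

**Lemma 6** *The functions $\eta\mapsto F_Q(V,\eta;x)+\frac12\|\eta\|^2$ and $x\mapsto\Phi_Q(x)-\frac12\|y\|^2$ are convex. If $\bar Q$ is the projection of $Q$ onto $\mathbb R^p$, then*
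$$\log Z_0(\bar Q-z)\le\Phi_Q(x)\le\tfrac12\|y\|^2\qquad(x\in Q).$$

*Proof* Completing the square gives
$$q_Q(\theta,\eta;x)=\tfrac12\|y\|^2-\tfrac12\|y-\eta\|^2+\min_{x'\in Q}\Big\{\langle\theta,z-z'\rangle+\tfrac12\|y'-\eta\|^2\Big\}.$$
The last term is convex in $(z,\eta)$. By Hölder's inequality,
$$F_Q(V,\eta;x)=\tfrac12\|y\|^2-\tfrac12\|y-\eta\|^2+H_V(z,\eta)$$
with $H_V$ convex. This proves the first claim. Substituting $\eta=y+\zeta$ and taking the supremum over $V$ and $\zeta$ proves the second.

For the lower bound take $\eta=0$. For the upper bound take $x'=x$, and note that a packing set in $\mathbb R^p$ has measure at most one. □

**Lemma 7** *Let $Q'\subset Q$ be compact convex sets, $a\in Q\setminus(Q'+8\mathbb B)$ and $b\in Q'$. Suppose that $v=(a-b)/2\in\mathbb M$, and let $m=(a+b)/2$. Then*
$$\Phi_Q(m)\le\tfrac12\Phi_Q(a)+\tfrac12\Phi_{Q'}(b)-\tfrac1{300}.$$

*Proof* If $\|v_y\|\ge1$, this follows from the second convexity claim of Lemma 6 and from $\Phi_Q(b)\le\Phi_{Q'}(b)$.

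Assume $\|v_y\|<1$. Strict separation gives $w$ such that $\langle w,x'-a\rangle<-8\|w_y\|$ for all $x'\in Q'$. Hence
$$0\le h_{Q'-b}(w)<2\langle w,v\rangle-8\|w_y\|\le2\langle w_z,v_z\rangle-6\|w_y\|.$$
We can therefore scale $w$ so that
$$\langle w_z,v_z\rangle=1,\qquad\|w_y\|\le\tfrac13,\qquad h_{Q'-b}(w)\le2.$$
By the definition of $q_{Q'}$, the last inequality implies
$$q_{Q'}(\theta+sw_z,\zeta;b)\ge q_{Q'}(\theta,\zeta-sw_y;b)-2s\qquad(s\ge0).\tag{7}$$

Fix $V$ and $\eta$. On $V$ put $d\nu=e^{q_Q(\theta,\eta;m)}d\theta$ and $t(\theta)=\langle\theta,v_z\rangle+\langle\eta,v_y\rangle$. The first two hypotheses of Lemma 2 hold with $Z_a=e^{\Phi_Q(a)}$ and $Z_b=e^{\Phi_{Q'}(b)}$.

For the third, let $W=\{\theta\in V:t(\theta)\in I\}$, which we may assume has positive measure. Put $G(\zeta)=F_{Q'}(W,\zeta;b)$ and $G^*=\sup G<\infty$. Then $\int_We^{-t}d\nu\le e^{G^*}$. Since $G+\frac12\|\cdot\|^2$ is convex, for $0\le s\le\frac34$ we have
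$$G(\zeta-sw_y)\ge2G(\zeta)-G(\zeta+sw_y)-s^2\|w_y\|^2\ge2G(\zeta)-G^*-\tfrac1{16}.$$
Remark 1, applied in $\mathbb R^p$, and (7) now give
$$Z_b\ge\sum_{j=0}^3e^{-j/2}\,e^{G(\zeta-jw_y/4)}\ge2.19\,e^{-1/16}\,e^{2G(\zeta)-G^*}.$$
Letting $G(\zeta)\to G^*$ yields $Z_b\ge2e^{G^*}$. Apply Lemma 2 and take the supremum over $V$ and $\eta$. □

**Proposition 2** *With the normalization above, let $P\supset P_0\supset\dots\supset P_{N-1}$ be compact convex sets that meet $\mathbb M$. Let $\hat x^k$ be given by Rule B, and suppose that $\hat x^k\notin P_{k+1}+10\mathbb B$ for $k<N-1$. Then $N=O(2^p[D^2+J])$.*

*Proof* Put $\psi_k=\Phi_{P_k}(\hat x^k)$ and $B_k=(\bar P_k-\hat z^k)\cap(\hat z^k-\bar P_k)$, where $\bar P_k$ is the projection of $P_k$ onto $\mathbb R^p$. We apply Lemma 3 with
$$\Delta_k=\tfrac12D^2-\psi_k,\qquad A=\tfrac12D^2+p\log2,\qquad M=600\big(A+p\log(1+R)\big).$$
Condition (i) follows from Lemma 6 and from Lemma 4(c),(d) in $\mathbb R^p$. In particular $\Delta_k\le M/600$. Note also that $M\ge\max\{1,D\}$.

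Let $e\in B_k/M$ be an integer vector. Choose $x^\pm\in P_k$ with projections $\hat z^k\pm Me$, and set $a^\pm=\hat x^k+(x^\pm-\hat x^k)/M$. These points lie in $P_k\cap\mathbb M$ and have integer parts $\hat z^k\pm e$. Since $\Phi_{P_k}$ is convex and at most $\frac12D^2$,
$$\Phi_{P_k}(a^\pm)\le\psi_k+\Delta_k/M\le\psi_k+\tfrac1{600}.$$
Moreover, $\frac12(a^++a^-)-\hat x^k\in(D/M)\mathbb B\subset\mathbb B$.

Let $i<j$, $e$ and $e'$ be as in (ii). One of the two points built from $(i,e)$ lies outside $P_j+8\mathbb B$, since otherwise $\hat x^i\in P_j+9\mathbb B$. Call it $a$, and let $b$ be either point built from $(j,e')$. Lemma 7 and the minimality of $\hat x^i$ give (5), so (ii) holds.

Finally, $M=O(pt)$ with $t=D^2+\log(2+2R)$. By (6), $p\log(1+p^3M)=O(p\log(1+p)+t)$. We conclude as in Proposition 1. □

### 3.3 The complexity theorem

**Theorem 1** *Suppose that (1) is feasible, $P$ is compact and convex, and (2) holds. Let $\delta>0$ and $\kappa=\Lambda D/\delta$. Algorithm 1 stops with the certificate (3) after*
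$$O\Big(2^p\big[\,T+\log(1+R)+p\log(1+\min\{p,R\})\,\big]\Big)$$
*oracle calls, all at points of $X$, where*

*(a) $T=d\log(2+\kappa)$ under Rule A, for any norm;*

*(b) $T=\kappa^2$ under Rule B, for the Euclidean norm.*

*Proof* The algorithm makes one call for each $k$ with $\mathbb X^k\ne\emptyset$. By Lemma 1, every finite initial segment of these iterations satisfies the hypotheses of Proposition 1 in case (a), with $D/\sigma=3\kappa$. In case (b) it satisfies those of Proposition 2, with $D=15\kappa$ and $2\sigma=10$. So the algorithm stops within the stated number of calls, and Lemma 1 gives (3). □

**Remark 2** The same centers, followed by Step 3, can be used with the original level rule of [8, Algorithm 1], which has a parameter $\gamma\in(0,1)$. Within a cycle of that algorithm the sets $P_k$ are nested. The proof of [8, Lemma 2] shows that, before termination, each earlier iterate $x^j$ of the cycle has $\max\{f(x^j)-f_{\rm lev},c(x^j)\}>(1-\gamma)\delta$. So the exclusions of Lemma 1 hold with $\sigma=(1-\gamma)\delta/(3\Lambda)$. The length of each cycle then obeys the bound of Theorem 1 with $\kappa/(1-\gamma)$ in place of $\kappa$. This supplies the guarantee left open as item (i) in [8, §3]. □

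## 4 Optimality assessment

*Lower bounds for problem (1).* The following proposition combines the resisting oracle of Nemirovski and Yudin [14] with the product constructions of [2,3]. These ideas are theirs. We include the proof so that the lower and upper bounds refer to the same class.

**Proposition 3** *Fix $p,d,R,D,\Lambda,\delta$ with $\kappa\ge16$. Consider a deterministic method that calls the oracle at points of $X$ and returns $x\in X$ with $f(x)\le f_{\min}+\delta$. In each of the following cases, it makes at least $N-1$ calls on some instance that satisfies (2) and has $c\equiv0$:*

- *$N=2^pd\lfloor\log_8(\kappa/2)\rfloor$, for the maximum norm;*
- *$N=2^p\min\{d,\lfloor\kappa^2/256\rfloor\}$, for the Euclidean norm;*
- *$N=2^{p-1}\lfloor\log_4R\rfloor$, for any norm.*

*Proof* We may assume $N>0$, and we count the returned point as a last call. Fix $\tau\ge1$ and let $P=[0,1]^p\times[-1,1]^d$. For each $s\in\{0,1\}^p$ we build a function $f_s$, the maximum of zero and some affine pieces, with values in $[0,2]$ on $[-1,1]^d$. Put
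$$f(z,y)=\max_s\{f_s(y)-2H_s(z)\},$$
where $H_s$ is the affine function that equals the Hamming distance to $s$ on $\{0,1\}^p$. On $X$ we have $f(s,y)=f_s(y)$, and $(-2\nabla H_s,g)\in\partial f(s,y)$ for every $g\in\partial f_s(y)$. So each call can be answered from a single $f_s$.

The calls with integer part $s$ are grouped into stages $t=0,\dots,\tau-1$ of $d$ calls each. Stage $t$ has a cube $Q_t$ with center $o$ and half-side $r=4^{-t}$, starting from $Q_0=[-1,1]^d$. At a call $\bar y$, choose among the coordinates not yet used in the stage one that maximizes $|\bar y_i-o_i|$. Choose $\epsilon=\pm1$ with $\epsilon(\bar y_i-o_i)\ge0$, and add the piece
$$2^{-t}\big(\epsilon(y_i-o_i)+r/2\big).$$
Answer with the current maximum $\phi$ at $\bar y$ and the gradient of an active piece. The cube $Q_{t+1}$ is the part of $Q_t$ where the $d$ pieces of the stage are nonpositive. After the last stage, add the constant piece $4\cdot8^{-\tau}$ and keep $f_s$ fixed.

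We check that the answers remain valid. Later pieces of the same stage do not exceed $\phi$ at $\bar y$, by the choice of $i$. Consequently
$$\phi\ge2^{-t}\max\{r/2,\ \operatorname{dist}_\infty(\bar y,Q_{t+1})\}\ge4\cdot8^{-\tau}.$$
A piece from a later stage has slope at most $2^{-t-1}$ and vanishes somewhere in $Q_{t+1}$, whose side is $r/2$. Its value at $\bar y$ is thus at most $2^{-t-1}(\operatorname{dist}_\infty(\bar y,Q_{t+1})+r/2)\le\phi$.

After fewer than $2^pd\tau$ calls, some $f_s$ is unfinished and vanishes on a cube of half-side $4^{-\tau}$. Then $f_{\min}=0$, while every answer exceeds $8^{-\tau}$. So the method fails if $\delta\le8^{-\tau}$.

By scaling, only $\kappa$ matters among $D,\Lambda,\delta$. The three cases are obtained as follows.

- Take $\Lambda=1$, $D=2$, $\delta=2/\kappa$ and $\tau=\lfloor\log_8(\kappa/2)\rfloor$.
- Use only $\min\{d,\lfloor\kappa^2/256\rfloor\}$ continuous coordinates and fix the others at zero. Take $\Lambda=1$, $D=\kappa/8$, $\delta=\frac18$ and $\tau=1$.
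- Fix all continuous variables at zero. Use $p-1$ binary variables and the single coordinate $2z_p/R-1$, $0\le z_p\le R$, in place of $y$. Take $\tau=\lfloor\log_4R\rfloor$ and multiply $f$ by $8^\tau\delta$. The final interval for $z_p$ has length at least one, so it contains an integer. □

Thus, for $\kappa\ge16$, Theorem 1(a) for the maximum norm and Theorem 1(b) for $d\ge\kappa^2$ are optimal up to a constant factor and an additive term $O(2^pp\log(1+\min\{p,R\}))$.

*The standard model.* In [2], a convex function $f$ is minimized over $C\cap\mathbb M$, where $C\subset[-R,R]^n$ is closed and convex. On each fiber $\{z\}\times[-R,R]^d$ with $z$ integer, $f$ is $\Lambda$-Lipschitz for the maximum norm. In the fiber of an optimal solution, $C$ contains a maximum-norm ball of radius $\rho$. At any point of the box, the oracle gives the value and a subgradient of $f$. It also either confirms membership in $C$ or strictly separates the point from $C$. The output must be exactly feasible and $\delta$-optimal.

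With $\ell=\log\frac{\Lambda R}{\min\{\rho,1\}\delta}$, the known bounds are $\Omega(2^pd\ell)$ [2, Corollary 8] and $O(2^pd(p+d)\ell)$ [3,16].

**Corollary 1** *In this model, if $d\ge1$, $R\ge1$ and $\Lambda\ge2\delta$, then*
$$O\big(2^p[\,d\ell+p\log(1+\min\{p,R\})\,]\big)$$
*queries suffice. The bound is $O(2^pd\ell)$ if $d\ge p$ or $d\ell\ge p\log(1+p)$.*

*Proof* Contract the ball of radius $\rho$ towards the optimal solution by the factor $\delta/(2\Lambda R)$. This gives a set $x^\circ+2\sigma\mathbb B$ of feasible $\delta$-optimal points, with $\sigma=\rho\delta/(4\Lambda R)$.

Start from $P_0=[-R,R]^p\times[-R+\sigma,R-\sigma]^d$, which contains $x^\circ$. While $P_k$ meets $\mathbb M$, query the point $\hat x^k$ of Rule A. Let $g$ be the separating normal if $\hat x^k\notin C$, and the subgradient otherwise. Set
$$P_{k+1}=\{x\in P_k:\langle g,x-\hat x^k\rangle\le-\beta\}.$$
Here $\beta=2\sigma\|g_y\|_1$ if $g_y\ne0$. Otherwise $\beta>0$ is chosen below every positive value of $\langle g_z,\hat z^k-z\rangle$ with $z\in\mathbb Z^p\cap[-R,R]^p$.

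In both cases $\beta>\sigma\|g_y\|_1$, so $\hat x^k\notin P_{k+1}+\sigma\mathbb B$. Proposition 1 applies with range and diameter $2R$. It gives the stated count, because $\ell\ge\log(2R)$ and $\log(2+2R/\sigma)=O(\ell)$.

If $\hat x^k$ is not a feasible $\delta$-optimal point, then $\langle g,x-\hat x^k\rangle<0$ on $x^\circ+2\sigma\mathbb B$, so $x^\circ$ satisfies the new cut. The process ends with $x^\circ$ excluded. Hence some query was feasible and $\delta$-optimal, and we return the best feasible query. The last assertion follows from $\ell\ge\log(1+R)$. □

## 5 Concluding remarks

Choosing the stability center by a barrier taken modulo the integer lattice turns the finite termination of the extended level bundle method into a complexity bound. In that bound, the continuous variables and the integer range contribute additively, each multiplied by $2^p$. In the cases covered by Proposition 3, both contributions have the optimal order.

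We do not know whether the remaining term $2^pp\log(1+\min\{p,R\})$ is necessary, so the exact order is not determined here when that term dominates. The results count oracle calls only. Rules A and B need no evaluation of $f$ or $c$, but we give no efficient way to compute them, and Algorithm 1 keeps every cut. Finally, our arguments bypass the weak form of Oertel's conjecture posed in [6] and do not decide it.
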